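# On the Programmability of AIXI and Its Incomputability on Every Universal Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is AIXI hard to compute by its nature, or only when its universal Turing machine is chosen to make it so? Leike and Hutter proved arithmetical lower bounds for specially built machines. We show that a finite history can override the choice of machine. If one action is reserved, every universal mixture has a history after which typing a program turns the posterior into the lower semicomputable environment described by that program. This holds up to a prescribed error, over the whole future, for all policies that avoid the reserved action. For geometric discounting we obtain an invariance theorem: after a suitable history, recursive AIXI with high probability acts nearly optimally for any other given universal mixture over the remaining actions. These histories need not be ones that AIXI would produce itself.

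By the same method, iterative AIXI with computable discounting and infinite lifetime is not limit computable on any universal machine, even up to an error $\varepsilon<1$. If the rewards $0,\frac12,1$ are available, choosing its $\varepsilon$-optimal actions takes exactly $\emptyset''$ for $\varepsilon<\frac12$, and exactly a PA degree over $\emptyset'$ for $\frac12\le\varepsilon<1$.

## 1 Introduction

The agent AIXI maximizes discounted rewards in a mixture of all lower semicomputable environments [Hut05]. The weights of the mixture come from a universal Turing machine, and this choice matters. A suitable machine holds AIXI to any given computable policy for as long as that policy's value stays above a threshold [LH15b].

The known lower bounds on the complexity of AIXI also depend on the machine. Leike and Hutter [LH15a, LH18] argue that an ideal agent should be limit computable. They show that the *recursive* value function admits such an agent up to an error $\varepsilon$, whereas the original *iterative* value function can make this $\Pi^0_2$-hard. Their hardness proofs put a difficult environment into the prior with overwhelming weight. For an arbitrary machine they obtain only that exactly optimal AIXI is not computable. This leaves open whether iterative AIXI has an anytime algorithm on a reasonable machine.

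We show that conditioning can do the work of reweighting the prior.

* **Programming (Theorem 3).** Reserve one action. After a suitable history, a universal mixture behaves as an interpreter: when the next actions spell a program, the posterior becomes that program's environment, up to an error $\delta$. One history serves all programs. If the program never outputs a percept, the posterior expects none either.
* **Invariance (Theorem 4).** The programmed environment may be another universal mixture over the remaining actions. With geometric discounting, a finite history therefore acts as an approximate compiler from one recursive AIXI to another.
* **Hardness (Theorem 9).** For computable discounting, all hardness results for AIXI in [LH15a, Table 1] hold on every machine, provided the rewards $0,\frac12,1$ are available. No action has to be reserved, and the reductions use one query and linear time. Table 1 lists the matching bounds.

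| Model | Tolerance | Lower bound | Oracles computing such a policy |
|---|---|---|---|
| Iterative | $0<\varepsilon<\frac12$ | $\Pi^0_2$-hard | those that compute $\emptyset''$ |
| Iterative | $\frac12\le\varepsilon<1$ | not limit computable | those that are PA over $\emptyset'$ |
| Recursive | $0<\varepsilon<\frac12$ | $\Sigma^0_1$-hard | those that compute $\emptyset'$ |

**Table 1.** The complexity of choosing an $\varepsilon$-optimal action at every history, on every universal machine. We assume computable discounting, infinite lifetime, and available rewards $0,\frac12,1$.

The classical reason to expect data to override a prior is merging of opinions [BD62]. Merging concerns proper measures and the policy that is actually followed. Theorem 3 covers semimeasures and holds for all policies avoiding the reserved action at once. Prompting of passive Bayesian predictors is studied in [GWG+25] and, for Solomonoff prediction over a finite horizon, in [Pro26].

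Our proofs combine two older ideas. We choose a history after which the mixture has almost nothing left to learn, much as one chooses a locking sequence [BB75]. Kummer's machine-independent completeness theorem for random strings rests on a similar nonuniform choice [Kum96]. We also let the environment watch the mixture and contradict it, as in Putnam's diagonal argument [Put63] and the adversarial environment of [LH15a].

## 2 Preliminaries

### 2.1 Computability

We fix a programming system $(\varphi_p)_{p\in\{0,1\}^*}$ in which constants can be inserted into programs in linear time. Let $\mathrm{HALT}$ be its halting problem and $\mathrm{TOT}$ the set of total programs. Their Turing degrees are those of $\emptyset'$ and $\emptyset''$. A function with discrete values is *limit computable* iff $\emptyset'$ computes it.

For every $\Pi^0_2$ set $B$ of strings there is a linear-time map $n\mapsto p_n$ such that $n\in B$ iff $p_n$ is total. If $B$ is $\Sigma^0_1$, we can also arrange that $\varphi_{p_n}$ is nowhere defined for $n\notin B$.

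An oracle is *PA over $\emptyset'$* iff it computes a separating set for every pair of disjoint $\Sigma^0_2$ sets. Equivalently, it computes a path through every infinite $\emptyset'$-computable tree over a finite alphabet. No such oracle is limit computable, and some do not compute $\emptyset''$. These are relativizations of standard facts [JS72].

### 2.2 Environments

The action set $\mathcal A$ and the percept set $\mathcal E$ are finite, and $\mathcal A$ contains distinct actions $\alpha,\beta$. Each percept $e$ has a rational reward $r(e)\in[0,1]$. Throughout, there are percepts $e^0$ and $e^1$ with rewards $0$ and $1$.

A *history* is a finite sequence of action–percept pairs. We write $|h|$ for its length, $\epsilon$ for the empty history, and $\sqsubseteq$ for the prefix relation. A *policy* maps histories to actions.

An *environment* is a nonnegative function $\nu$ on histories with $\nu(\epsilon)=1$ and
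$$\nu(h)\ge\sum_{e\in\mathcal E}\nu(hae)\qquad\text{for all }h\text{ and }a.$$
This is a chronological conditional semimeasure. The convention $\nu(\epsilon)=1$ only rescales the values at the first step. The environment is a *measure* iff equality always holds. We write $\nu(g\mid h):=\nu(hg)/\nu(h)$, and $\nu(S)$ for the sum of $\nu$ over a set $S$.

A *cut* is a prefix-free set of histories that are all consistent with one policy. Thus $\nu(S)$ is the probability of reaching the cut $S$ under that policy. If all members of a cut $S$ extend $h$, then
$$\nu(S)\le\nu(h).\tag{1}$$

**Throughout, $\xi$ is a lower semicomputable environment such that every lower semicomputable environment $\nu$ satisfies $\xi\ge w\nu$ for some $w>0$.** The universal mixture of every universal machine has this property [Hut05]. We fix computable rational approximations $\xi_s\nearrow\xi$.

For a binary string $x$, let $\langle x\rangle$ be the history whose percepts are all $e^0$ and whose actions spell $x$: the bit $0$ is $\alpha\alpha$, the bit $1$ is $\alpha\beta$, and a single $\beta$ ends the string. When an environment *reads* a string, it answers $e^0$ at every step and treats all actions other than $\alpha$ as $\beta$. Other finite objects are coded as strings, and malformed codes denote a default object.

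### 2.3 Value Functions

**Assumption 1.** The discounts $\gamma_t\ge0$ and their tails $\Gamma_t:=\sum_{j\ge t}\gamma_j<\infty$ are computable, and $\Gamma_t>0$ for all $t$.

Let $|h|=t-1$, and let $H^\pi_m(h)$ be the set of histories of length $m$ that extend $h$ by following $\pi$. Let $r_j(x)$ be the $j$-th reward of $x$. The *iterative* and *recursive* values of [LH15a] are
$$V^\pi_\nu(h):=\frac1{\Gamma_t\,\nu(h)}\lim_{m\to\infty}\sum_{x\in H_m^\pi(h)}\nu(x)\sum_{j=t}^m\gamma_jr_j(x),$$
$$W^\pi_\nu(h):=\frac1{\Gamma_t\,\nu(h)}\sum_{m\ge t}\gamma_m\sum_{x\in H_m^\pi(h)}\nu(x)\,r_m(x).$$
The iterative value counts rewards only on runs that never end, and $0\le V^\pi_\nu\le W^\pi_\nu\le1$. We write $V^*_\nu(h)$ for the supremum over all policies and $V^*_\nu(ha)$ for the supremum over those with $\pi(h)=a$. The same notation applies to $W$.

**Definition 2 (Locally $\varepsilon$-Optimal Policy).** A policy $\pi$ is *locally $\varepsilon$-optimal for $V$* iff $V^*_\xi(h)-V^*_\xi(h\pi(h))<\varepsilon$ for all histories $h$. The definition for $W$ is analogous.

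Every policy that maximizes $V^*_\xi(ha)$ over $a$ has this property, however it breaks ties. So does every $\varepsilon$-optimal policy in the sense of [LH15a], since $V^\pi_\xi(h)\le V^*_\xi(h\pi(h))$. Our lower bounds therefore apply to both.

## 3 Programming a Universal Mixture

In this section we reserve an action $\diamond\in\mathcal A$. A history or policy is *plain* iff it does not use $\diamond$. Let $(\nu_p)_{p\in\{0,1\}^*}$ enumerate the lower semicomputable environments with actions $\mathcal A\setminus\{\diamond\}$ and percepts $\mathcal E$. As usual [Hut05, LV08], there are uniformly computable rational-valued environments $\nu_{p,s}\nearrow\nu_p$.

### 3.1 The Programming Theorem

**Theorem 3 (Programming).** For every $\delta\in(0,1)$ there is a history $h$ such that the following hold for all $p$, with $v:=h\langle p\rangle$.

1. $\xi(g\mid v)\ge(1-\delta)\nu_p(g)$ for every plain history $g$.
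2. $\xi(S\mid v)\le\nu_p(S)+\delta$ for every cut $S$ of plain histories.
3. $\xi(gz\mid v)\ge(1-\delta)\nu_p(g)$ whenever $g$ is plain and $z$ is a history of length at most $1/\delta$ that starts with $\diamond$ and has only the percept $e^0$.

By the first two claims, under every plain policy the probability of ever reaching a given set of histories is the same in $\xi(\cdot\mid v)$ and in $\nu_p$, up to $\delta$.

The proof uses an environment that runs one program after another and treats $\diamond$ as a reset. We move to a reset at which the ratio of $\xi$ to this environment is almost minimal. From there, $\xi$ must follow every program, since otherwise a further reset would lower the ratio. It remains to stop $\xi$ from predicting percepts that the program never outputs. If it does so, the environment abandons the program and sends its unused probability elsewhere. This too would lower the ratio, so it never happens.

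*Proof.* We define an environment $\rho$ whose histories consist of *sessions*. A session has three parts.

* **Header.** The environment reads an integer $k\ge1$, a rational $q>0$, and a string $p$. Let $v$ be the entire history up to the end of the header.
* **Run.** Until the action $\diamond$ is played, the environment follows the environment $\mu_v$ defined below. That is, $\rho(vg):=\rho(v)\mu_v(g)$ for plain $g$.
* **Pause.** For $k$ steps, beginning with the step at which $\diamond$ is played, the environment answers $e^0$ whatever the actions are. Then the next session begins.

To define $\mu_v$, search for the first stage $s$ at which there are a percept $e$ and a cut $S$ with the following properties. The members of $S$ are nonempty plain histories of length at most $s$, none of them ends in $e$, and
$$\xi_s(vS)>q\,\bigl(\nu_{p,s}(S)+1/k\bigr).\tag{2}$$
If there is no such stage, put $\mu_v:=\nu_p$. Otherwise we say that the run is *diverted*. We take the first witness $(e,S)$ and define $\mu_v(\epsilon):=1$ and
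$$\mu_v(gae'):=\nu_{p,s}(gae')\quad(e'\ne e),\qquad \mu_v(gae):=\mu_v(g)-\sum_{e'\ne e}\nu_{p,s}(gae').$$
In this case $\mu_v\ge\nu_{p,s}$ by induction on the length of the history. Moreover $\mu_v$ is a measure, and $\mu_v(S)=\nu_{p,s}(S)$.

The environment $\mu_v$ is lower semicomputable uniformly in $v$: follow the approximations $\nu_{p,s}$, and jump to the measure above if the search succeeds. The division of a history into sessions is computable. Hence $\rho$ is a lower semicomputable environment.

Call $u$ a *start* iff $\rho(u)>0$ and a session begins after $u$. Since $\xi$ dominates $\rho$,
$$c:=\inf\{\xi(u)/\rho(u):u\text{ is a start}\}>0.$$
Fix an integer $k\ge5/\delta$ and put $\theta:=1/k$. Choose a start $u$ and a rational $q$ such that, with $b:=c\rho(u)$,
$$\xi(u)<(1+\theta)b\qquad\text{and}\qquad b\le q\le(1+\theta)b.$$
Let $h:=u\langle k\rangle\langle q\rangle$, let $p$ be arbitrary, and put $v:=h\langle p\rangle$.

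If $g$ is plain and $\mu_v(g)>0$, then $vg$ followed by any complete pause is a start of $\rho$-probability $\rho(u)\mu_v(g)$. The definition of $c$ gives
$$\xi(vg)\ge\xi(vgz)\ge b\,\mu_v(g)\tag{3}$$
for every initial part $z$ of a pause. In particular,
$$b\le\xi(v)<(1+\theta)b.\tag{4}$$

We claim that the run after $v$ is not diverted. Suppose that it is diverted at stage $s$ with the cut $S$, and take a plain policy with which $S$ is consistent. Let $F$ be the set of histories of length $s$ that are consistent with this policy and have no prefix in $S$. Then $S\cup F$ is a cut. Since $\mu_v$ is a measure, $\mu_v(F)=1-\nu_{p,s}(S)$. From (1), (2) and (3) we get
$$\xi(v)\ge\xi(vS)+\xi(vF)>b\bigl(\nu_{p,s}(S)+\theta\bigr)+b\bigl(1-\nu_{p,s}(S)\bigr)=(1+\theta)b,$$
which contradicts (4).

Thus $\mu_v=\nu_p$, and claims 1 and 3 follow from (3) and (4).

For claim 2 we may assume that $S$ is finite and does not contain $\epsilon$. Split $S$ into the histories that end in $e^0$ and the others. Each part avoids some final percept, so (2) fails for both parts at all large stages. In the limit, $\xi(vS)\le q(\nu_p(S)+2\theta)$. By (4),
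$$\xi(S\mid v)\le(1+\theta)(\nu_p(S)+2\theta)\le\nu_p(S)+5\theta\le\nu_p(S)+\delta.\qquad\square$$

The history $h$ can be chosen to extend any given history: let $\rho$ replay its percepts before the first session.

### 3.2 An Invariance Theorem

The error in Theorem 3 does not accumulate over time. It therefore controls the values along an entire life.

**Theorem 4 (Invariance after a Finite History).** Let $\gamma_t=\gamma^t$ with $0<\gamma<1$. Let $\nu$ be a lower semicomputable environment with actions $\mathcal A\setminus\{\diamond\}$, and let $\varepsilon>0$. There is a history $v$ such that under every plain policy, with $\nu$-probability at least $1-\varepsilon$, all histories $g$ that are reached satisfy
$$W^*_\xi(vg\diamond)\le\varepsilon\qquad\text{and}\qquad|W^*_\xi(vga)-W^*_\nu(ga)|\le\varepsilon\quad\text{for all }a\ne\diamond.\tag{5}$$

To apply this, take for $\nu$ the universal mixture $\xi'$ of any other machine over the remaining actions. Let $\pi$ be recursive AIXI for $\xi$. Define $\pi'(g):=\pi(vg)$, replacing the answer $\diamond$ by a fixed other action.

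Wherever (5) holds, the action $\pi'(g)$ is within $2\varepsilon$ of optimal for $\xi'$. This includes the case $\pi(vg)=\diamond$, because then all $\xi'$-values at $g$ are at most $2\varepsilon$. So in every environment $\mu$ with $\xi'\ge w\mu$, with probability at least $1-\varepsilon/w$, *every* action of $\pi'$ is within $2\varepsilon$ of optimal for the other AIXI.

*Proof.* Choose $p$ with $\nu=\nu_p$, and take $v$ from Theorem 3 for a small $\delta$. For plain $g$ put
$$\Delta(g):=\xi(g\mid v)-(1-\delta)\nu(g).$$
Then $\Delta\ge0$, and $\Delta(S)\le2\delta$ for every cut $S$ of plain histories.

Call $g$ *bad* iff some cut $S$ of plain extensions of $g$, possibly $\{g\}$ itself, has $\Delta(S)>\sqrt\delta\,\nu(g)$. Fix a plain policy and consider the minimal bad histories consistent with it. The union of their witnessing cuts is a cut. Hence the $\nu$-probability of reaching a bad history is at most $2\delta/\sqrt\delta=2\sqrt\delta$.

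Now suppose that $\nu(g)>0$ and $g$ is not bad. Then
$$(1-\delta)\nu(g)\le\xi(g\mid v)\le(1-\delta+\sqrt\delta)\,\nu(g).\tag{6}$$
With claim 1 of Theorem 3, this gives for $a\ne\diamond$
$$W^*_\xi(vga)\ge\frac{1-\delta}{1-\delta+\sqrt\delta}\,W^*_\nu(ga).\tag{7}$$

For the upper bound, consider any continuation policy after $vg$. Let $a$ be its first action, and let $1\le j\le1/\delta$. Among the plain extensions of $g$ consistent with this policy, let $S_j$ contain those with $j$ further steps. Let $X_j$ contain those with fewer than $j$ further steps after which the policy plays $\diamond$. The set $S_j\cup X_j$ is a cut.

Weight the $j$-th further reward by $\xi(\cdot\mid v)$. A history $x\in S_j$ with last reward $r(x)$ contributes at most $r(x)\nu(x)+\Delta(x)$. The extensions of $x\in X_j$ contribute at most $\Delta(x)$, because by claim 3 a mass of $(1-\delta)\nu(x)$ receives reward $0$. The total is at most
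$$\sum_{x\in S_j}r(x)\nu(x)+\sqrt\delta\,\nu(g).$$
Multiply by $(1-\gamma)\gamma^{j-1}$ and sum over $j$. The first terms add up to at most $\nu(g)W^*_\nu(ga)$, where we put $W^*_\nu(g\diamond):=0$. Using (6) and bounding all later rewards by $1$, we obtain
$$W^*_\xi(vga)\le\frac{W^*_\nu(ga)+\sqrt\delta}{1-\delta}+\gamma^{\lfloor1/\delta\rfloor}.\tag{8}$$
For small enough $\delta$ we have $2\sqrt\delta\le\varepsilon$, and (7) and (8) imply (5). $\square$

### 3.3 The Reserved Action

Theorem 3 becomes false if we ask for agreement under all action sequences. Let $\nu$ be the environment that ignores the actions and outputs $e^1e^0e^0e^0\cdots$.

**Proposition 5 (No Programming on All Action Sequences).** There is a universal mixture $\xi'$ such that for $\delta<\frac14$ no history $h$ satisfies $\xi'(g\mid h)\ge(1-\delta)\nu(g)$ for all $g$.

*Proof.* Let $\xi$ be a universal mixture. Say that $x$ *refutes* its prefix $y$ iff the percepts of $x$ after $y$ are not a prefix of $e^1e^0e^0\cdots$. Let $\zeta(g)$ be the supremum of $\xi(S)$ over the finite cuts $S$ whose members extend $g$ and refute every proper prefix of $g$.

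The function $\zeta$ is lower semicomputable. For fixed $a$, a union of admissible cuts for the histories $gae$ is admissible for $g$, so $\zeta$ is an environment. Hence $\xi':=(\xi+\zeta)/2$ is a universal mixture [LH15b, Lemma 1].

Suppose that $h$ has the stated property, and put $m:=\xi'(h)$ and $x:=h\alpha e^1$. Under every policy, a mass of at least $(1-\delta)m$ follows $\nu$ forever after $h$. So every cut of histories that refute $h$ has $\xi'$-mass at most $\delta m$. It follows that $\zeta(x)\le2\delta m$ and
$$\xi(x)=2\xi'(x)-\zeta(x)\ge2(1-2\delta)m.$$
The history $x$ refutes every proper prefix of $h$, so $\zeta(h)\ge\xi(x)$. Also $\xi(h)\ge\xi(x)$. Therefore $m\ge2(1-2\delta)m$, and $\delta\ge\frac14$. $\square$

## 4 The Complexity of AIXI on Every Machine

From now on no action is reserved.

### 4.1 Upper Bounds

The following lemma restates the bounds on the value functions from [LH15a] in the form we need.

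**Lemma 6 (Complexity of Unnormalized Values).** For rational $q$, the relation $\xi(h)V^*_\xi(ha)\ge q$ is $\Pi^0_2$, and the relation $\xi(h)W^*_\xi(ha)>q$ is $\Sigma^0_1$.

*Proof.* Let $f^\pi_m$ be the sum under the limit in the definition of $V^\pi_\xi(h)$. The quantity $f_m^\pi+\Gamma_{m+1}$ is nonincreasing in $m$ and depends on finitely many values of $\pi$. By compactness of the space of policies,
$$\Gamma_t\,\xi(h)V^*_\xi(ha)=\inf_m\Bigl(\max_{\pi:\,\pi(h)=a}f^\pi_m+\Gamma_{m+1}\Bigr).$$
The terms on the right are uniformly lower semicomputable, which proves the first claim. The quantity $\xi(h)W^*_\xi(ha)$ is a supremum of uniformly lower semicomputable finite sums, which proves the second. $\square$

**Theorem 7 (Upper Bounds).**

1. For every $\varepsilon>0$, some locally $\varepsilon$-optimal policy for $V$ is computable in polynomial time with oracle $\mathrm{TOT}$. The same holds for $W$ with oracle $\mathrm{HALT}$.
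2. Every oracle that is PA over $\emptyset'$ computes a locally $\frac12$-optimal policy for $V$.

*Proof.* Since $\xi$ dominates the uniform environment, $\xi(h)\ge w|\mathcal E|^{-|h|}$ for a constant $w>0$. For claim 1 it suffices to find the unnormalized values within $\varepsilon w|\mathcal E|^{-|h|}/3$ and to pick an action with the largest estimate. By Lemma 6, binary search does this with $O(|h|+1)$ queries of linear length.

For claim 2, note that $V^*_\xi(ha)<\frac12$ iff some rational $q$ satisfies $\xi(h)V^*_\xi(ha)<q<\xi(h)/2$. This relation is $\Sigma^0_2$, so $\emptyset'$ can enumerate it. For each $h$, forbid actions as they are enumerated, stopping once $|\mathcal A|-1$ are forbidden. The policies that avoid all forbidden actions are the paths through an infinite $\emptyset'$-computable tree, so the oracle computes one of them, say $\pi$.

If $V^*_\xi(h\pi(h))<\frac12$, then $\pi(h)$ was enumerated after all other actions, and $V^*_\xi(h)<\frac12$. Otherwise the loss is less than $\frac12$ because $V^*_\xi(h)<1$. The last inequality holds since $\xi$ dominates the environment that replays the percepts of $h$ and then outputs $e^0$ forever. $\square$

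### 4.2 Lower Bounds

Theorem 3 does not directly give a lower bound for the iterative value. An agent that can reset the environment can collect rewards and then save itself from a run that would have ended. We need an interpreter whose resets do not remove the danger of ending.

A *menu* $L=(p_a,e_a)_{a\in\mathcal A}$ assigns a program and a percept to each action.

**Lemma 8 (Programming the Iterative Value).** For every $\delta>0$ there is a history $u$ such that the following hold for every menu $L$ and action $a$, with $v:=u\langle L\rangle$.

1. If $p_a$ is total, then $r(e_a)-\delta\le V^*_\xi(va)\le W^*_\xi(va)\le r(e_a)+\delta$, and $\xi(ae_a\mid v)\ge1-\delta$.
2. If $p_a$ is not total, then $V^*_\xi(va)\le\delta$.
3. If $\varphi_{p_a}$ is nowhere defined, then $W^*_\xi(va)\le\sum_e\xi(ae\mid v)\le\delta$.

*Proof.* For histories $y\sqsubseteq x$, let $D(y,x)$ be the set of first deviations from $x$ after $y$:
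$$D(y,x):=\{gae:\ y\sqsubseteq g,\text{ and }gae'\sqsubseteq x\text{ for some }e'\ne e\}.$$
The set $D(y,x)\cup\{x\}$ is a cut, so
$$\xi(x)\le\xi(y)-\xi(D(y,x)).\tag{9}$$

*The environment.* We describe a deterministic program. It first reads an integer $k$ and puts $\theta:=2^{-k}$. It maintains a finite set $P$ of programs, initially empty, and a *marker* $y$, initially the history after reading $k$. It then repeats sessions with the following schedule.

1. Read a menu.
2. Read one action $a$, add $p_a$ to $P$, and answer $e_a$.
3. Keep answering $e_a$ as long as the action is $\alpha$.
4. At the first other action, say at time $t'$, compute a time $T>t'$ with $\Gamma_T<\theta\Gamma_{t'}$. Answer $e^0$ at the times $t',\dots,T-1$, and end the session.

The set $P$ is carried over to the next session.

Every step of a session is guarded. Suppose the history is $g$ and the action at time $t$ is $a$. After updating $P$, and before answering, the program dovetails searches for the following two $\Sigma^0_1$ events.

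* **(G1)** $\varphi_p(j)$ halts for all $p\in P$ and all $j\le t$.
* **(G2)** $\xi(D(y,gae))>\theta$ for some percept $e$.

If (G1) is found first, the program gives the scheduled answer. If (G2) is found first, the program *escapes*: it answers $e$, empties $P$, moves the marker to $gae$, and begins a new session. If neither is found, it gives no answer.

Let $\rho(h):=1$ if the program produces the percepts of $h$ on the actions of $h$, and $\rho(h):=0$ otherwise. This is a lower semicomputable environment, so $\xi\ge w\rho$ for some $w\in(0,1]$. The constant $w$ does not depend on $k$, because $k$ is supplied by the actions. Fix $k$ with $2\theta/w\le\delta$.

*The history $u$.* Call a history *live* iff it extends $\langle k\rangle$, is produced by $\rho$, is followed by the beginning of a session, and all programs in $P$ are total at that point. The history $\langle k\rangle$ is live, and so is every extension of it that ends with an escape. Let $c\ge w$ be the infimum of $\xi$ over the live histories. Choose a live $u_0$ with $\xi(u_0)<c+\theta$.

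If no action sequence leads to an escape after $u_0$, put $u:=u_0$. Otherwise let $u$ be an extension of $u_0$ that ends with an escape. In the second case the marker is $u$. By (9), the next escape would produce a live history $x$ with $\xi(x)<\xi(u)-\theta<c$, which is impossible.

In both cases $u$ is live, $\xi(u)<c+\theta$, and **no escape occurs after $u$ on any action sequence**. Hence $\rho$ produces $v=u\langle L\rangle$ for every menu $L$, and
$$w\le\xi(v)<c+\theta.$$
Let $t:=|v|+1$.

*Claim 1.* Suppose that $p_a$ is total and that $a$ is played after $v$. For the rest of the session all programs in $P$ are total, so $\rho$ keeps to its schedule. Every history $x$ that it produces during this time extends to a live history. Therefore
$$\xi(x)/\xi(v)\ge c/(c+\theta)\ge1-\theta/w.\tag{10}$$
This gives the bound on $\xi(ae_a\mid v)$. Playing $a$ and then $\alpha$ forever gives $V^*_\xi(va)\ge(1-\theta/w)\,r(e_a)$.

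For the upper bound, fix any policy that plays $a$ after $v$, and follow its unique run in $\rho$. By (10), its $\xi$-expected reward at each time of this session is at most $r(e_a)+\theta/w$. The times after the session have total discount at most $\theta\Gamma_t$. Hence $W^*_\xi(va)\le r(e_a)+\theta/w+\theta\le r(e_a)+\delta$.

*Claims 2 and 3.* Suppose that $p_a$ is not total, and fix any policy that plays $a$ after $v$. Since there are no escapes, $p_a$ stays in $P$. So the run of the policy in $\rho$ reaches a history $g$ and an action $a'$ that receive no answer. In particular (G2) is false there.

Every sufficiently long extension of $v$ that follows the policy has a prefix in
$$D(v,ga'e^0)\cup D(v,ga'e^1).$$
The marker is a prefix of $v$, so each of these two sets has $\xi$-mass at most $\theta$. Given $v$, the probability of continuing forever is thus at most $2\theta/w\le\delta$. This bounds the iterative value and proves claim 2.

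If $\varphi_{p_a}$ is nowhere defined, then $g=v$ and $a'=a$. The same bound then applies to the probability of receiving even one percept, which proves claim 3. $\square$

**Theorem 9 (Lower Bounds on Every Machine).** Suppose that Assumption 1 holds.

1. For $\varepsilon<1$, every locally $\varepsilon$-optimal policy for $V$ is PA over $\emptyset'$. In particular, it is not limit computable.
2. Let $\varepsilon<\frac12$, and suppose that some percept has reward $\frac12$. Then every locally $\varepsilon$-optimal policy for $V$ is $\Pi^0_2$-hard, and every locally $\varepsilon$-optimal policy for $W$ is $\Sigma^0_1$-hard. Both statements hold for linear-time many-one reductions to the graph of the policy.

*Proof.* In all menus below, the actions other than $\alpha$ and $\beta$ get a total program and the percept $e^0$. Let $\pi$ be the given policy.

For claim 1, take $u$ from Lemma 8 with $1-2\delta\ge\varepsilon$. Let $B_\alpha$ and $B_\beta$ be disjoint $\Sigma^0_2$ sets. In the menu $L_n$, each $a\in\{\alpha,\beta\}$ gets the percept $e^1$ and a program that is total iff $n\notin B_a$. If $n\in B_\alpha$, then $\beta$ has value at least $1-\delta$ after $u\langle L_n\rangle$, and every other action has value at most $\delta$. So $\pi$ plays $\beta$. Likewise, $\pi$ plays $\alpha$ if $n\in B_\beta$. Thus $\pi$ computes a separating set.

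For claim 2, take $u$ with $\frac12-2\delta\ge\varepsilon$. Let $B$ be $\Pi^0_2$, with programs $p_n$ as in Section 2.1. In the menu $L_n$, the action $\alpha$ gets a total program and reward $\frac12$, and $\beta$ gets $p_n$ and reward $1$. The iterative value of $\alpha$ is within $\delta$ of $\frac12$. The iterative value of $\beta$ is at least $1-\delta$ if $n\in B$, and at most $\delta$ otherwise. Therefore
$$n\in B\iff\pi(u\langle L_n\rangle)=\beta.$$
The history $u$ is fixed, so the query is computable in linear time. For $W$ and a $\Sigma^0_1$ set $B$, the same argument applies with claim 3 of Lemma 8 in place of claim 2. $\square$

The $\Sigma^0_1$ bound also holds for the finite-lifetime agents of [LH15a], which receive the lifetime as an input. Apply Lemma 8 with any geometric discount, and choose the lifetime so that one step remains after $u\langle L_n\rangle$. The bounds on the next percept in claims 1 and 3 give the same reduction.

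**Corollary 10 (Exact Complexity).** Suppose that Assumption 1 holds and that some percept has reward $\frac12$. Then Table 1 holds for every $\xi$. Moreover, for $0<\varepsilon<\frac12$, the languages decidable in polynomial time relative to every locally $\varepsilon$-optimal policy are exactly $\mathrm P^{\mathrm{TOT}}$ for $V$, and exactly $\mathrm P^{\mathrm{HALT}}$ for $W$.

*Proof.* Combine Theorems 7 and 9. $\square$

The situation for prefix Kolmogorov complexity is quite different. A decidable language that reduces in polynomial time to the set of random strings on every universal prefix machine lies in $\mathrm{EXPSPACE}$ [AFG13].

### 4.3 The Measure Mixture

The passive counterpart of the iterative value is the measure mixture [Gác83],
$$\overline M(x):=\lim_{n\to\infty}\sum_{y\in\{0,1\}^n}M(xy),$$
where $M$ is Solomonoff's prior on binary strings. The lower bounds for $\overline M$ in [LH15c] are for particular machines. Randomness results for probabilities of infinite output [BDC01, BCP17] concern their exact values. The escape argument rules out even coarse approximation.

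**Theorem 11 (No Coarse Approximation of $\overline M$).** Let $M$ be any lower semicomputable semimeasure that dominates all lower semicomputable semimeasures. For every limit-computable $b:\{0,1\}^*\to\{0,1\}$,
$$\inf_x\ \overline M(x\,b(x))\big/\overline M(x)=0.$$

Consequently, no limit-computable function approximates $\overline M$ within a constant factor, or its conditional probabilities within a constant error below $\frac12$. Either approximation would let us choose a next bit whose conditional probability is bounded away from zero.

*Proof.* Take computable approximations $b_s\to b$ and $M_s\nearrow M$. For each $k\ge1$ we build a semimeasure $\rho_k$ in rounds.

A round begins with a finite prefix-free set $X$, which initially contains only the empty string. For each $x\in X$ and $j\in\{0,1\}$ we place a *tip* of weight $1/(2|X|)$ at $xj$. At stage $s$ we extend this tip by a $0$ if $b_s(x)\ne j$.

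Let $Y$ be the current set of tips, and let $Yi$ be the result of appending the bit $i$ to each of them. Let $D_i$ be the set of minimal strings that extend a member of $X$ and are incomparable with all members of $Yi$. If $M_s(D_i)>2^{-k}$ for some $i$, we begin a new round with $Yi$ in place of $X$. In that case $M(Yi)<M(X)-2^{-k}$, so there is a last round.

Let $\rho_k(z)$ be the supremum over all stages of the total weight of the tips extending $z$. These are uniformly lower semicomputable semimeasures. So there is $w>0$ with $M\ge wk^{-2}\rho_k$ for all $k$.

Consider the last round. The tips above the strings $x\,b(x)$ eventually stop. From then on, the parts of $D_0$ and $D_1$ above these strings are fixed, and each has $M$-mass at most $2^{-k}$. Together they contain a prefix of every sufficiently long extension of these strings. The other tips grow forever. Hence
$$\sum_{x\in X}\overline M(x\,b(x))\le2^{1-k}\qquad\text{and}\qquad\sum_{x\in X}\overline M(x)\ge\frac w{2k^2}.$$
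For some $x\in X$ the ratio is at most $4k^22^{-k}/w$, which tends to $0$ as $k\to\infty$. $\square$

## 5 Discussion

Leike and Hutter proposed the recursive value function in order to obtain a limit-computable agent. Theorem 9 shows that a change of machine could not have achieved this. With computable discounting and infinite lifetime, no universal machine, tie-breaking rule, or tolerance below $1$ makes iterative AIXI limit computable. When the reward $\frac12$ is available, Corollary 10 gives the exact oracle strength for every such tolerance.

The proofs for AIXI rely on a feature of interaction: the prior assigns no cost to actions. A single environment of fixed weight can therefore accept arbitrarily long programs, and one history can prepare the mixture for all of them. Conditioning on that history replaces the rigged prior.

Theorem 4 is consistent with the negative results of [LH15b]. Those concern the histories that AIXI generates by itself, and a dogmatic prior may keep it away from ours. Our histories prescribe actions as well as percepts. They are chosen nonuniformly, and we give no bound on their length. The invariance theorem also needs a reserved action and applies to the recursive value only.

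Finally, our lower bounds use a constant gap between action values. They do not address the additional cost of breaking exact ties.
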